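\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hf}{\widehat{F}_X}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\net}{\widetilde{\mathcal{W}}}
\newcommand{\wpr}{w_{\mathrm{priv}}}

\title{Paying for Path Length:\\ A Short Proof of the Warm-Start Rate for Private Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
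\maketitle

\begin{abstract}
Lowy, Ullman and Wright showed that an $(\eps,\delta)$-differentially private algorithm can find a point with gradient norm $\widetilde O(d^{2/3}/\eps n)$ for a smooth non-convex empirical loss on $n$ samples in $d$ dimensions. Their proof combines a private warm start with the convergence theorem for DP-SPIDER, a variance-reduced method. We prove the same guarantee, including its dependence on all problem parameters, by a short self-contained argument. After the warm start, we run normalized gradient descent with a stationary, slowly varying Gaussian noise sequence that is drawn before looking at the data. The gradient error has the same known law at every step, so it needs no analysis. The privacy cost is governed by the length of the path, and a descent at slope $\alpha$ from height $\psi$ has length at most $\psi/\alpha$. These two facts give the rate.
\end{abstract}

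\section{Introduction}

A model fitted to personal records can disclose them. \emph{Differential privacy} (DP) \citep{dmns} limits such disclosure by requiring that no single record have much effect on the law of the output. When the training loss is non-convex, the usual goal of a private learner is an \emph{$\alpha$-stationary point} of the empirical loss
\[
\hf(w):=\frac1n\sum_{i=1}^n f(w,x_i),\qquad w\in\R^d,
\]
that is, a point with $\|\nabla\hf(w)\|\le\alpha$.

\paragraph{Known Rates for Empirical Losses.}
Write
\begin{equation}\label{eq:s}
s:=\frac{\sqrt{d\ln(2/\delta)}}{\eps n}.
\end{equation}
For Lipschitz and smooth losses, gradient descent with independent noise reaches $\alpha=\widetilde O(s^{1/2})$ \citep{zhang,wangyexu}. Privatizing differences of gradients improves this to $\widetilde O(s^{2/3})$ \citep{arora,tran,murata,srm}. The main result of \citet{luw} is the rate $\widetilde O(s\,d^{1/6})=\widetilde O(d^{2/3}/\eps n)$, which is better still when $d<\eps n$. They select a point of small loss with the exponential mechanism and start the DP-SPIDER algorithm of \citet{arora} there.

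Most of the work in that proof lies in the imported analysis of DP-SPIDER. This algorithm proceeds in phases, and its noise scales with the length of the last step. The error of its gradient estimate $\nabla_t$ is controlled by an inequality of the form
\begin{equation}\label{eq:spider}
\E\|\nabla_t-\nabla\hf(w_t)\|^2\le\tau_1^2+\tau_2^2\sum_{k}\E\|w_k-w_{k-1}\|^2 ,
\end{equation}
where $k$ runs over the steps taken so far in the current phase. Errors thus depend on steps, and steps depend on errors. To close this loop, one absorbs the sum in \eqref{eq:spider} into the decrease of the loss, and then balances the phase length, step size, batch sizes and number of iterations.

\begin{center}
\fbox{\parbox{0.75\linewidth}{\textbf{Question.} Can the $\widetilde O(d^{2/3}/\eps n)$ rate be proved without tracking the error of a gradient estimate along the trajectory?}}
\end{center}

\paragraph{Contribution 1.}
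We give such a proof of the general warm-start guarantee \citep[Theorem 3.2]{luw}. For $L$-Lipschitz, $\beta$-smooth losses, a private starting point with suboptimality $\psi$ yields a private point with expected gradient norm $O(Ls+(L\beta\psi s^2)^{1/3})$ (Theorem~\ref{thm:meta}). The proof consists of one descent inequality and one sensitivity bound.

\paragraph{Contribution 2.}
We deduce the main rate \citep[Corollary 4.3]{luw} in Corollary~\ref{cor:main}. Only the \emph{expected} suboptimality of the warm start is needed, and an entropy bound supplies it.

\medskip
The assumptions on the loss, the privacy guarantee and the error bounds are those of \citet{luw}; the algorithm in the second stage is different. Apart from elementary calculus and probability, we use only basic composition and post-processing without proof. Table~\ref{tab} compares the two arguments. We do not treat the extensions to second-order stationary points or population losses.

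\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Proof through DP-SPIDER & This proof\\
\midrule
Gradient error & inequality \eqref{eq:spider}, then absorption & exactly $\mathcal N(0,\frac{\alpha^2}{d}\mathbf I_d)$\\
Noise & variance depends on the iterates & drawn in advance\\
Schedule & phases with restarts & one loop\\
Privacy & subsampled Gaussian mechanisms & plain Gaussian mechanisms\\
Warm start & tail bound and a good event & bound on the mean\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the main rate.}\label{tab}
\end{table}

\subsection{Our Approach}

Independent noise pays for each gradient separately, although gradients at nearby points carry almost the same information. A per-sample gradient has norm at most $L$ and changes at rate at most $\beta$. We therefore use noise of size $\alpha$ that decorrelates only after the iterate has travelled a distance of about $L/\beta$. Releasing all the noisy gradients along a path of length $\ell$ then costs as much as $O(1+\beta\ell/L)$ separate releases. This fits the privacy budget when
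\[
\alpha^2\gtrsim s^2\,(L^2+L\beta\ell).
\]
While the gradient is much larger than $\alpha$, normalized descent lowers the loss by at least $\alpha$ per unit length. So $\ell=\psi/\alpha$ suffices, and the two terms on the right become the two terms of the theorem.

\paragraph{Sources of the Ideas.}
The private warm start, and the use of the exponential mechanism for it, are due to \citet{luw}, who built on \citet{nesterov}. The descent inequality is essentially Lemma~2 of \citet{mehta}. Gaussian noise with exponentially decaying correlations was used by \citet[Section 4.2]{hall} to release a function on an interval.

Our noisy gradients can be rewritten as a full-batch case of the STORM estimator \citep{storm}, which was made private by \citet{srm}. Closest to our argument is the informal discussion in \citet[Section 4]{tran}, which observes that this recursion has low sensitivity under full-batch normalized steps. We therefore claim no novelty for the estimator. The simplification comes from making its error a stationary Gaussian sequence that does not depend on the data, which lets us prove accuracy and privacy separately, each in a few lines.

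\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:framework} proves the guarantee for an arbitrary warm start, and Section~\ref{sec:erm} derives the main rate. Appendix~\ref{app:related} compares with other existing proofs. Appendix~\ref{app:gauss} proves the standard fact about Gaussian noise that we use.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Assumptions and Notation.}
Norms are Euclidean, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Data sets $X,X'\in\mathcal X^n$ are \emph{neighbors} if they differ in one sample.

\begin{assumption}\label{ass}
There are $L,\beta>0$ such that, for every $x\in\mathcal X$, the function $f(\cdot,x)$ is differentiable and
\[
\|\nabla f(w,x)\|\le L,\qquad \|\nabla f(w,x)-\nabla f(w',x)\|\le\beta\|w-w'\|\qquad (w,w'\in\R^d).
\]
In addition, $\hf^*:=\inf_w\hf(w)$ is finite.
\end{assumption}

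This assumption is in force throughout, and we write $\Delta(w):=\hf(w)-\hf^*$. As usual, $0<\delta\le1/2$, so that $\ln(2/\delta)\le2\ln(1/\delta)$. We allow $0<\eps\le4\ln(2/\delta)$. This includes the range $\eps\le1$ that \citet{luw} inherit from \citet[Theorem 1]{arora}. For larger $\eps$, decrease $\delta$ until the inequality holds.

\paragraph{Differential Privacy.}
\begin{definition}[\citealp{dmns}]
An algorithm $\alg$ is \emph{$(\eps,\delta)$-DP} if $\pr(\alg(X)\in S)\le e^{\eps}\,\pr(\alg(X')\in S)+\delta$ for all neighbors $X,X'$ and all events $S$.
\end{definition}

We use two textbook rules \citep{dworkroth}. \emph{Post-processing}: a randomized function of a DP output, computed without the data, is DP with the same parameters. \emph{Basic composition}: if $\alg$ is $(\eps_1,\delta_1)$-DP and $\mathcal B(\cdot,w)$ is $(\eps_2,\delta_2)$-DP for each fixed $w$, then $X\mapsto\mathcal B(X,\alg(X))$ is $(\eps_1+\eps_2,\delta_1+\delta_2)$-DP. The next lemma is also standard \citep[see][]{bun}; its short proof is in Appendix~\ref{app:gauss}.

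\begin{lemma}[Adaptive Gaussian Mechanism]\label{lem:gauss}
For $t=0,\dots,T-1$, let $v_t=q_t(X;v_{<t})+\sigma_t\xi_t$, where the $\sigma_t>0$ are fixed and the $\xi_t\sim\mathcal N(0,\mathbf I_d)$ are independent. Suppose that $\|q_t(X;v_{<t})-q_t(X';v_{<t})\|\le c_t$ for all neighbors $X,X'$ and all histories $v_{<t}=(v_0,\dots,v_{t-1})$. If
\[
\sum_{t=0}^{T-1}\frac{c_t^2}{\sigma_t^2}\le\frac{\eps^2}{16\ln(2/\delta)},
\]
then $(v_0,\dots,v_{T-1})$ is $(\eps/2,\delta/2)$-DP.
\end{lemma}

\section{The Warm-Start Framework with Stationary Noise}\label{sec:framework}

Algorithm~\ref{alg} is the second stage. We use the convention $v/\|v\|=0$ when $v=0$.

\begin{algorithm}[ht]
\caption{Normalized Gradient Descent with Stationary Noise}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} data $X$, starting point $w_0$, accuracy $\alpha\in(0,L)$, number of steps $T\ge1$.
\STATE Set $\sigma=\alpha/\sqrt d$ and $\theta=1-\alpha/L$. Draw independent $\xi_0,\dots,\xi_{T-1}\sim\mathcal N(0,\mathbf I_d)$.
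\STATE Set $z_0=\sigma\xi_0$ and $z_t=\theta z_{t-1}+\sigma\sqrt{1-\theta^2}\,\xi_t$ for $1\le t<T$.
\FOR{$t=0,\dots,T-1$}
\STATE $v_t=\nabla\hf(w_t)+z_t$
\STATE $w_{t+1}=w_t-(\alpha/\beta)\,v_t/\|v_t\|$
\ENDFOR
\STATE \textbf{Return:} $\hat w=w_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

Every $z_t$ has law $\mathcal N(0,\sigma^2\mathbf I_d)$, and hence $\E\|z_t\|\le\sigma\sqrt d=\alpha$. The accuracy proof uses nothing else about the noise.

\begin{lemma}[Accuracy]\label{lem:acc}
For each fixed $w_0$, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla\hf(\hat w)\|\le\frac{\beta\,\Delta(w_0)}{\alpha T}+\frac{5\alpha}{2}.
\]
\end{lemma}

\begin{proof}
With $u_t=v_t/\|v_t\|$, we have
\[
\langle\nabla\hf(w_t),u_t\rangle=\|v_t\|-\langle z_t,u_t\rangle\ge\|\nabla\hf(w_t)\|-2\|z_t\|.
\]
Smoothness therefore gives, for every value of the noise,
\[
\hf(w_t)-\hf(w_{t+1})\ge\frac\alpha\beta\langle\nabla\hf(w_t),u_t\rangle-\frac{\alpha^2}{2\beta}
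\ge\frac\alpha\beta\Big(\|\nabla\hf(w_t)\|-2\|z_t\|-\frac\alpha2\Big).
\]
The left-hand sides sum to at most $\Delta(w_0)$. Average over $t$ and take expectations.
\end{proof}

The correlations matter only for privacy. Let $\ell:=(T-1)\alpha/\beta$, which bounds the length of the path $w_0,\dots,w_{T-1}$.

\begin{lemma}[Privacy in Terms of Path Length]\label{lem:priv}
For each fixed $w_0$, Algorithm~\ref{alg} is $(\eps/2,\delta/2)$-DP provided that
\begin{equation}\label{eq:budget}
\alpha^2\ge64\,s^2\,(L^2+4L\beta\ell).
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:gauss} to $v_0,\dots,v_{T-1}$. For $v_0=\nabla\hf(w_0)+\sigma\xi_0$, take $c_0=2L/n$ and $\sigma_0=\sigma$. For $t\ge1$, substituting $z_{t-1}=v_{t-1}-\nabla\hf(w_{t-1})$ into the definition of $z_t$ gives
\begin{equation}\label{eq:innov}
v_t=\theta v_{t-1}+\frac1n\sum_{i=1}^n\big[\nabla f(w_t,x_i)-\theta\,\nabla f(w_{t-1},x_i)\big]+\sigma\sqrt{1-\theta^2}\,\xi_t .
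\end{equation}
The history $v_{<t}$ determines $w_{t-1}$ and $w_t$ without reference to the data. For every history, each bracket has norm at most
\[
\beta\|w_t-w_{t-1}\|+(1-\theta)L\le2\alpha .
\]
So we may take $c_t=4\alpha/n$ and $\sigma_t^2=\sigma^2(1-\theta^2)\ge\sigma^2\alpha/L$. By \eqref{eq:budget} and \eqref{eq:s},
\[
\sum_{t=0}^{T-1}\frac{c_t^2}{\sigma_t^2}\le\frac{4L^2+16(T-1)L\alpha}{n^2\sigma^2}
=\frac{4d\,(L^2+4L\beta\ell)}{n^2\alpha^2}\le\frac{d}{16n^2s^2}=\frac{\eps^2}{16\ln(2/\delta)}.
\]
Thus $(v_0,\dots,v_{T-1})$ is $(\eps/2,\delta/2)$-DP, and $\hat w$ is a post-processing of it.
\end{proof}

\begin{theorem}[Stationary Points from a Warm Start]\label{thm:meta}
Let $\alg$ be an $(\eps/2,\delta/2)$-DP algorithm with output in $\R^d$. Fix $\psi\ge0$ and set
\[
\alpha:=10\max\big\{Ls,\ (L\beta\psi s^2)^{1/3}\big\},\qquad T:=1+\lfloor\beta\psi/\alpha^2\rfloor .
\]
Let $\wpr$ be the output of Algorithm~\ref{alg} started at $w_0=\alg(X)$, or $w_0$ itself if $\alpha\ge L$. Then $\wpr$ is $(\eps,\delta)$-DP, and:
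\begin{enumerate}
\item[(a)] if $\E\Delta(w_0)\le\psi$, then $\E\|\nabla\hf(\wpr)\|\le\frac72\alpha$;
\item[(b)] if $\Delta(w_0)\le\psi$ with probability at least $1-\zeta$, then $\E\|\nabla\hf(\wpr)\|\le\frac72\alpha+L\zeta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\|\nabla\hf\|\le L$ everywhere, we may assume $\alpha<L$. The choice of $T$ gives $\ell\le\psi/\alpha$, so
\[
\frac{64s^2(L^2+4L\beta\ell)}{\alpha^2}\le\frac{64L^2s^2}{\alpha^2}+\frac{256L\beta\psi s^2}{\alpha^3}\le0.64+0.256<1 .
\]
Privacy follows from Lemma~\ref{lem:priv} and basic composition.

The choice of $T$ also gives $\beta\psi/(\alpha T)\le\alpha$. Averaging Lemma~\ref{lem:acc} over $w_0$ proves (a). For (b), use Lemma~\ref{lem:acc} when $\Delta(w_0)\le\psi$ and the bound $L$ otherwise.
\end{proof}

If $\zeta\le\sqrt d/(\eps n)$, then $\zeta\le s$, and part (b) becomes the bound of \citet[Theorem 3.2]{luw}:
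\[
\E\|\nabla\hf(\wpr)\|\lesssim\frac{L\sqrt{d\ln(1/\delta)}}{\eps n}+(L\beta\psi)^{1/3}\Big(\frac{\sqrt{d\ln(1/\delta)}}{\eps n}\Big)^{2/3}.
\]
Their first-order results for quasar-convex and Kurdyka--{\L}ojasiewicz losses come from inserting particular warm starts into this bound, so they also hold with Algorithm~\ref{alg} as the second stage. Taking $\alg$ to be constant recovers the rate of DP-SPIDER itself.

\section{The Rate for Stationary Points of Non-Convex Empirical Losses}\label{sec:erm}

As in \citet[Section 4]{luw}, we are given a compact set $\WW\subset\R^d$ of diameter at most $D$, which does not depend on the data and satisfies
\begin{equation}\label{eq:W}
\min_{w\in\WW}\Delta(w)\le\frac{LDd}{\eps n}.
\end{equation}
Condition \eqref{eq:W} is needed only for accuracy.

Let $r=Dd/(\eps n)$, and let $\net$ be a maximal subset of $\WW$ whose points are more than $r$ apart. Every point of $\WW$ is within distance $r$ of $\net$. The balls of radius $r/2$ around the points of $\net$ are disjoint and lie in a ball of radius $D+r/2$. Comparing volumes gives $|\net|\le(1+2\eps n/d)^d$.

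\begin{definition}[Exponential Mechanism; \citealp{mt}]
The algorithm $\alg_E$ outputs $w\in\net$ with probability $p_X(w)\propto\exp(-k\hf(w))$, where $k=\eps n/(4LD)$.
\end{definition}

\begin{lemma}[Warm Start]\label{lem:warm}
The algorithm $\alg_E$ is $(\eps/2,0)$-DP. Under \eqref{eq:W}, its output $w_0$ satisfies
\[
\E\Delta(w_0)\le\psi_E:=\frac{LDd}{\eps n}\Big(2+4\ln\Big(1+\frac{2\eps n}{d}\Big)\Big).
\]
\end{lemma}

\begin{proof}
For neighbors $X,X'$, the function $\hf-\widehat F_{X'}$ is $(2L/n)$-Lipschitz. Hence $\ln(p_X/p_{X'})$ varies by at most $2kLD/n=\eps/2$ over $\net$. It is nonnegative somewhere and nonpositive somewhere, because both distributions sum to one. Its absolute value is therefore at most $\eps/2$, which proves privacy.

Let $m=\min_{\net}\hf$. By \eqref{eq:W} and the covering property, $m\le\hf^*+2Lr$. The normalizing sum of $p_X$ is at least $e^{-km}$, so $p_X(w)\le e^{-k(\hf(w)-m)}$. Taking logarithms and applying Jensen's inequality,
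\[
k\,\E[\hf(w_0)-m]\le\E\ln\frac1{p_X(w_0)}\le\ln|\net| .
\]
Thus $\E\Delta(w_0)\le2Lr+k^{-1}\ln|\net|\le\psi_E$.
\end{proof}

\begin{corollary}[Stationary Points of Non-Convex Empirical Losses]\label{cor:main}
Under Assumption~\ref{ass} and \eqref{eq:W}, the procedure of Theorem~\ref{thm:meta} with $\alg=\alg_E$ and $\psi=\psi_E$ is $(\eps,\delta)$-DP and satisfies
\[
\E\|\nabla\hf(\wpr)\|\lesssim\frac{L\sqrt{d\ln(1/\delta)}}{\eps n}
+L^{2/3}\beta^{1/3}D^{1/3}\,\frac{d^{2/3}}{\eps n}\Big[\ln\frac1\delta\cdot\ln\Big(e+\frac{\eps n}{d}\Big)\Big]^{1/3}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:meta}(a) and Lemma~\ref{lem:warm}, noting that
\[
L\beta\psi_Es^2=\frac{L^2\beta D\,d^2\ln(2/\delta)}{(\eps n)^3}\Big(2+4\ln\Big(1+\frac{2\eps n}{d}\Big)\Big).\qedhere
\]
\end{proof}

The second term in Corollary~\ref{cor:main} is
\[
\widetilde O\Big(L^{2/3}\beta^{1/3}D^{1/3}\,\frac{\sqrt{d\ln(1/\delta)}}{\eps n}\,d^{1/6}\Big),
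\]
so we have obtained the full bound of \citet[Corollary 4.3]{luw}. No relation among $n$, $d$, $L$, $\beta$ and $D$ was needed.

\section{Conclusion}
The rate $\widetilde O(d^{2/3}/\eps n)$ follows from three short estimates. With $L,\beta,D$ constant and logarithms ignored, the exponential mechanism starts at height $\psi\approx d/(\eps n)$. The descent from there has length $\ell\approx\psi/\alpha$. Gradients along such a path can be released with error $\alpha\approx s\sqrt{1+\ell}$.

The proof does not improve the exponent or the running time. Algorithm~\ref{alg} uses full batches, for a total of $nT$ gradient evaluations, and the warm start enumerates an exponentially large net, as in the original. The gap of $d^{1/6}$ to the lower bound of \citet{arora} remains. In our argument it is the square root of the path length $\ell\approx d^{1/3}$.

\appendix

\section{Further Discussion of Related Work}\label{app:related}

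\paragraph{Other Proofs for the Second Stage.}
The only earlier route to the $d^{2/3}$ rate that we know is that of \citet{luw}, which \citet{bilevel} reuse for bilevel problems. One could try to shorten it by substituting another proof of the $s^{2/3}$ rate, so we compare with each of those.

\citet{arora} derive \eqref{eq:spider} from the SPIDER analysis of \citet{fang}. They also remark that SPIDER and STORM would give comparable rates, and they use normalized steps to control sensitivity in their algorithm for population losses.

The DIFF2-GD algorithm of \citet{murata} uses full batches and so avoids subsampling. It keeps the restarts and the step-dependent noise, and its analysis must still bound the accumulated error and optimize the restart interval. Passing to full batches alone thus does not remove the loop between errors and steps.

\citet{srm} privatize minibatch STORM. There the estimate also carries a sampling error that depends on the iterates, and privacy relies on amplification by subsampling.

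\citet{tran} write down the noiseless form of \eqref{eq:innov} as motivation. The algorithm that they analyze uses momentum over reshuffled data and reconstructs that momentum from three families of tree-aggregated sums.

Several of these works also aim to save gradient evaluations or communication, which accounts for part of their machinery. The theorem reproved here makes no claim about either resource.

\paragraph{Correlated Noise.}
Lemma~\ref{lem:priv} is a discrete analogue of the Sobolev-space mechanism of \citet{hall}, with the fixed interval replaced by a path chosen adaptively from the released values. Correlated noise is also common in private training through matrix factorization; see \citet{koloskova}. There the correlations are typically chosen so that noise cancels across steps. Here they are positive, and the accuracy proof uses no cancellation.

\section{More Privacy Preliminaries}\label{app:gauss}

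\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\mu^2=\eps^2/(16\ln(2/\delta))$. Since $\eps\le4\ln(2/\delta)$, we have $\mu^2/2\le\eps/8$. Fix neighbors $X,X'$, and let $P,P'$ be the corresponding laws of $(v_0,\dots,v_{T-1})$. Run the mechanism on $X$ and put
\[
a_t=\frac{q_t(X;v_{<t})-q_t(X';v_{<t})}{\sigma_t},\qquad M=\sum_t\langle a_t,\xi_t\rangle .
\]
Multiplying the conditional Gaussian densities shows that
\[
Z:=\ln\frac{dP}{dP'}(v_0,\dots,v_{T-1})=\sum_t\frac{\|\xi_t+a_t\|^2-\|\xi_t\|^2}{2}\le M+\frac{\mu^2}{2}\le M+\frac\eps8 .
\]
Each $a_t$ is determined by $\xi_0,\dots,\xi_{t-1}$ and has norm at most $c_t/\sigma_t$. Integrating out $\xi_{T-1},\dots,\xi_0$ in turn gives $\E e^{\lambda M}\le e^{\lambda^2\mu^2/2}$ for all $\lambda>0$. By the Chernoff bound,
\[
P(Z>\eps/2)\le\pr(M>3\eps/8)\le\exp\Big(-\frac{9\eps^2}{128\mu^2}\Big)=(\delta/2)^{9/8}\le\delta/2 .
\]
Hence every event $S$ satisfies $P(S)\le P(S\cap\{Z\le\eps/2\})+\delta/2\le e^{\eps/2}P'(S)+\delta/2$.
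\end{proof}

\end{document}
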